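\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cL}{\mathcal L}
\newcommand{\ee}{\bm e}
\newcommand{\prf}{\mathsf{prf}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}

\title{When Self-RL Teachers Can Be Distilled:\\
Curvature, Training Time and Checkpoints}
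\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On-policy distillation (OPD) works well in practice when the teacher was
obtained from the student by reinforcement learning (RL). The existing recovery
guarantee uses only that such a \emph{self-RL teacher} is nearby, and proximity
alone forces no loss reduction. We determine what the teacher's training history
guarantees. Consider any network with bounded policy scores and a
$\kappa$-Lipschitz logit Jacobian, and a teacher produced by policy-gradient
flow for time $T$ on a reward in $[-1,1]$. Put $\Lambda=\kappa T$. If the RL run
is sufficiently short in parameter space, the OPD flow removes all but a
fraction $O(\Lambda^6)$ of its loss, whatever the Fisher spectrum. For a run of
any length, with any amount of feature learning, OPD through sufficiently many
intermediate checkpoints recovers the teacher's weights to any accuracy. With
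$N$ checkpoints that satisfy an explicit spacing condition, a sampled variant of
OPD leaves a loss fraction $O_\epsilon(\Lambda^6e^{4(1+\epsilon)\Lambda}/N^4)$
for every $\epsilon\in(0,1]$, with a rollout count that does not depend on the
number of parameters. This law is optimal up to constants and $\epsilon$. If
one-way functions exist, there are purpose-built networks on which every
polynomial-time method without access to the reward leaves a fraction
$\Omega_\epsilon(\min\{1,\Lambda^6e^{4(1-\epsilon)\Lambda}/N^4\})$. Under the
same assumption, RL can learn a skill that is efficiently distillable from its
checkpoints but not from the final model.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In on-policy distillation (OPD), a student samples responses and is trained
toward a teacher's next-token distributions at the prefixes it visits
\citep{agarwal2024,gu2024}. The outcome depends strongly on where the teacher
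came from \citep{li2026,zhao2026,hong2026}. \citet{zhao2026} report that OPD
removes on average $96.2\%$ of its loss with \emph{self-RL teachers}, which are
copies of the student trained further by reinforcement learning (RL). With
larger teachers it removes $25.1\%$, and the logged gradient weakens while most
of the loss remains.

To account for the successful runs, \citet{zhao2026} prove a recovery theorem
for teachers at a small parameter distance $\rho$ from the student. Its residual
consists of the initial loss in directions of low Fisher curvature, together
with terms of order $\rho^3$ and higher. They point out that the proof makes no
use of how the teacher was trained. Distance cannot be the whole explanation.
Take two tokens $a=\pm1$ with logits $a\theta^2/2$, a student at $\theta=0$ and
a teacher at $\theta=\rho$. The OPD gradient vanishes at the student, so no loss
is removed, however small $\rho$ is. Policy gradient could never have produced
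this teacher, because its gradient vanishes at $0$ as well. We therefore ask:
\begin{center}
\emph{Can distillation recover everything that RL has learned from the same
starting point?}
\end{center}

We answer this question for general smooth networks, with teachers trained in
the small-learning-rate limit. The answer is governed by the dimensionless
number $\Lambda=\kappa T$, where $\kappa$ bounds the rate at which the network's
tangent features change with its parameters and $T$ is the RL training time.
Throughout, policy scores are bounded and rewards lie in $[-1,1]$. We prove the
following.
\begin{itemize}[leftmargin=*,itemsep=3pt,topsep=4pt,parsep=0pt]
\item If the RL run is sufficiently short in parameter space, the OPD flow
reaches a point with at most a fraction $(7\Lambda)^6$ of its initial loss and at
most a fraction $(7\Lambda)^3$ of the reward gap. Until then its gradient obeys
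an explicit lower bound. The Fisher spectrum does not enter
(Section~\ref{sec:final}).

\item OPD can retrace an RL run of any length. When its teacher advances through
sufficiently many checkpoints, the student's weights follow the teacher's,
although the student sees only logits. With $N$ closely spaced checkpoints, a
variant with weight decay leaves a loss fraction
$O_\epsilon(\Lambda^6e^{4(1+\epsilon)\Lambda}/N^4)$
(Section~\ref{sec:retrace}).

\item If one-way functions exist, no polynomial-time method without the reward
has a better worst-case guarantee, up to constants and $\epsilon$. The power $6$,
the power $4$ and the exponential rate $4$ are all optimal, even for students of
another architecture (Section~\ref{sec:lower}).
\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{On-policy distillation and the choice of teacher.}
OPD applies on-policy imitation learning \citep{ross2011} to language models.
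\citet{li2026} document the contrast between self-RL and larger teachers.
\citet{hong2026} analyze it through the student's tangent kernel and find that
the kernel changes substantially in a successful run, which is a reason not to
assume frozen features. \citet{reachable2026} interpret it through reachability
on the student's statistical manifold, and \citet{zhang2026} study failures
caused by poor coverage of the teacher's tokens. \citet{strauss2026} compare OPD
objectives by the order and speed at which tokens are learned. The closest
result to ours is the local theorem of \citet{zhao2026}, whose mean-flow model we
adopt. \citet{cloud2025} show that, under a shared initialization, one small
distillation step is nonnegatively aligned with one small teacher step. We
control whole training runs.

\paragraph{Distillation from checkpoints.}
Following a teacher's checkpoints is an established method \citep{jin2019}.
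\citet{harutyunyan2023} relate its benefit to the complexity of the teacher's
predictions in the student's tangent kernel. \citet{panigrahi2025} prove a
benefit for sparse parities and identify supervision that is present only at
intermediate checkpoints. For the same task, \citet{gupta2025} extract a
curriculum from the final teacher's hidden layers. We know of no earlier
guarantee for general nonlinear networks, and of no matching bounds on the number
of checkpoints. Our lower bound uses transient supervision together with
pseudorandom functions \citep{ggm1986}. As in \citet{abbe2020}, the network is
designed to make gradient training perform a prescribed computation.

\paragraph{Source conditions and lazy training.}
Our upper bounds draw on nonlinear inverse problems. Convergence rates there
rest on exact or approximate \emph{source conditions}, with a smallness
requirement analogous to $\Lambda\ll1$
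\citep{engl1989,tautenhahn1994,hanke1995,hein2009}. Our weight decay resembles the
modified Landweber iteration of \citet{scherzer1998}, and its strength is chosen
as in exact penalization \citep{burger2004}. In that literature the source
condition is a hypothesis. Here it follows from the teacher's training, the norm
changes with the student's rollouts, and checkpoints remove the smallness
requirement. A product of curvature and time also governs lazy training
\citep{chizat2019,boix2023}. Sections~\ref{sec:retrace} and~\ref{sec:lower}
allow this product to be arbitrarily large.

\section{Preliminaries}
\label{sec:prelim}

\subsection{On-policy distillation}

\paragraph{Notation.}
A prompt $x$ is drawn from a fixed distribution with finite support. A response
$y$ has at most $M$ tokens from a finite vocabulary and ends by a fixed stopping
rule. At a prefix $s$, the policy $\pi_\theta(\cdot\mid s)$ is the softmax of
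logits $f_\theta(s,\cdot)$, which have locally Lipschitz derivatives in
$\theta\in\R^d$. Write $P_\theta$ for the law of $(x,y)$,
$\psi_\theta=\nabla_\theta\log\pi_\theta$ for the score, and $A_\theta w$ for the
derivative of $f_\theta$ in direction $w$. For functions $\xi,\xi'$ of $(s,a)$,
define
\[
 \ip{\xi}{\xi'}_\theta=\E_{P_\theta}\sum_{i=1}^{|y|}
 \Cov_{a\sim\pi_\theta(\cdot\mid s_i)}\bigl(\xi(s_i,a),\xi'(s_i,a)\bigr),
 \qquad s_i=(x,y_{<i}).
\]
This is an inner product on functions modulo a constant at each prefix. The
Fisher matrix satisfies $w^\top H(\theta)w=\norm{A_\theta w}_\theta^2$. Norms
without a subscript are Euclidean.

\paragraph{Loss and mean flow.}
For a teacher $\pi_\star$ with logits $f_\star$, let
\[
 \cL(\theta)=\E_{P_\theta}\sum_{i=1}^{|y|}
 \KL\bigl(\pi_\theta(\cdot\mid s_i)\,\Vert\,\pi_\star(\cdot\mid s_i)\bigr)
 =\KL(P_\theta\Vert P_\star),
 \qquad V(\theta)=\norm{f_\theta-f_\star}_\theta .
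\]
When token log-ratios are small, $\cL\approx V^2/2$ (Lemma~\ref{lem:basic}). OPD
differentiates the loss with the sampled prefixes held fixed. Its detached
gradient $g$ and its mean flow are
\begin{equation}
 \ip{g(\theta)}{w}=\ip{f_\theta-f_\star}{A_\theta w}_\theta,
 \qquad \dot\theta=-g(\theta),\qquad\theta(0)=\theta_0 .
 \label{eq:flow}
\end{equation}
We sum over positions where \citet{zhao2026} average. For responses of fixed
length, this only rescales the loss and time.

\subsection{Self-RL teachers}

Let $J(\theta)=\E_{P_\theta}R(x,y)$ for a reward with $|R|\le1$. A \emph{self-RL
teacher} is the endpoint $\theta_\star=\vartheta(T)$ of
\begin{equation}
 \dot\vartheta=\nabla J(\vartheta),\qquad\vartheta(0)=\theta_0 .
 \label{eq:rl}
\end{equation}
We assume that its gain $G=J(\theta_\star)-J(\theta_0)$ is positive, since
otherwise $\theta_\star=\theta_0$.

\paragraph{Regularity conditions.}
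All upper bounds assume constants $B,\kappa>0$ with the following property. For
every $t\in[0,T]$ and all $\theta,\theta',\theta''$ in the closed ball of radius
$1/(MB)$ about $\vartheta(t)$,
\begin{enumerate}[label=(A\arabic*),itemsep=1pt]
\item $\norm{\psi_\theta(s,a)}\le B$ for all $s$ and $a$;
\item $\norm{(A_{\theta'}-A_{\theta''})w}_\theta\le
\kappa\norm{\theta'-\theta''}\norm w$ for all $w$.
\end{enumerate}
By compactness, every run of every such network admits some $B$ and $\kappa$.
The constant $\kappa$ measures the curvature of the logits and excludes that of
the softmax. With frozen features it can be taken arbitrarily small. We write
\begin{equation}
 \Lambda=\kappa T,\qquad
 D=\Bigl(T\int_0^T\norm{\dot\vartheta}^2dt\Bigr)^{1/2}.
 \label{eq:LambdaD}
\end{equation}
The path has length at most $D$, and $D/T$ is its root-mean-square speed. Thus
$\Lambda=\kappa D/(D/T)$ compares the possible drift of the tangent features
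over the run with the size of the policy gradient.

\section{Recovery from the Final Checkpoint}
\label{sec:final}

\subsection{What RL Training Implies about the Teacher}

Call an absolutely continuous path $\vartheta:[0,T]\to\R^d$ from $\theta_0$ an
\emph{RL path of duration $T$} if, at almost every time,
\begin{equation}
 |\ip{\dot\vartheta}{w}|\le\norm{A_\vartheta w}_\vartheta
 \qquad\text{for all }w .
 \label{eq:path}
\end{equation}
Such a path moves slowly along any direction that barely affects the current
policy. We use (A1), (A2) and Eq~\eqref{eq:LambdaD} for RL paths in general.

\begin{proposition}[Geometry of policy gradient]
\label{prop:geometry}
The RL paths are exactly the policy-gradient flows for time-dependent rewards of
variance at most one. The flow in Eq~\eqref{eq:rl} is an RL path, and it
satisfies
\begin{equation}
 D^2=TG,\qquad G^2\le2\cL(\theta_0).
 \label{eq:gain}
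\end{equation}
\end{proposition}

The proof is given in Appendix~\ref{app:calculus}. The link between reward
variance and gradient size also appears in \citet{razin2024}.
Eq~\eqref{eq:path} restricts the direction in which the teacher has moved.
Eq~\eqref{eq:gain} shows that it cannot move far without changing its behavior,
which lets us express errors as fractions of the initial loss.

\subsection{Loss Reduction with Self-RL Teachers}

\begin{theorem}[Abridged version of Theorem~\ref{thm:final-full}]
\label{thm:final}
Let $\theta_\star$ be a self-RL teacher satisfying \textup{(A1)}, \textup{(A2)}
and $MBD\le1/50$. In finite time, the OPD flow reaches a point $\theta$ with
\[
 \cL(\theta)\le(7\Lambda)^6\,\cL(\theta_0),
 \qquad
 J(\theta)-J(\theta_0)\ge\bigl(1-(7\Lambda)^3\bigr)G .
\]
\end{theorem}

The proof is given in Appendix~\ref{app:final}. The exponent arises as follows.
Each RL update is visible in the logits when it is made. As the features drift,
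a part of the displacement of size at most $\Lambda D$ can become invisible.
We show that OPD corrects the rest while enlarging this part by at most a
constant factor. A parameter error of size $E$ can stall OPD only when
$V\lesssim\kappa E^2$. The flow therefore continues until
$V\lesssim\kappa(\Lambda D)^2=\Lambda^3G$, whereas initially $V\gtrsim G$.

The full theorem bounds the time needed to reach each level of $V$. It also
shows that, up to that time,
\[
 \norm{g}^2\ge\min\Bigl\{\frac{V^3}{8T},\ \frac{V^4}{(64\Lambda D)^2}\Bigr\}.
\]
In this regime, the learning signal $\norm g^2/(2\cL)$ of \citet{zhao2026} is
bounded below in terms of the remaining loss.

\paragraph{Larger teachers.}
Theorem~\ref{thm:final-full} allows a teacher of any size or architecture. Suppose
its logits are within $\delta$, in the Fisher norm, of the endpoint of some RL
path of the student with $MBD\le1/50$. Then OPD reaches
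$V\le\max\{100\delta,\kappa(16\Lambda D)^2\}$. A permanent plateau above this
level shows that no such path exists. Conversely, Eq~\eqref{eq:flow} gives
$|\ip gw|\le V\norm{A_\theta w}_\theta$ for every teacher. After a change of time,
the OPD flow on $[0,t]$ is therefore itself an RL path, of duration
$\int_0^tV\,dt'$. In this sense, OPD can approach a teacher only if RL with some
time-dependent reward could have approached it.

\section{Retracing Long RL Runs}
\label{sec:retrace}

Theorem~\ref{thm:final} is informative only when $\Lambda$ and $MBD$ are small.
Intermediate checkpoints remove both restrictions. Let
$\vartheta_j=\vartheta(jT/N)$ for $j=0,\ldots,N$, and write $g_j$ and $V_j$ for
$g$ and $V$ with teacher $\vartheta_j$. Stage $j$ trains against $\vartheta_j$,
starts at $\theta_{j-1}$ and ends at $\theta_j$. The student sees the logits of
these checkpoints, but neither their weights nor the reward.

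\subsection{Global Recovery by the OPD Flow}

\begin{theorem}[OPD retraces RL]
\label{thm:retrace}
Consider any RL path satisfying \textup{(A1)} and \textup{(A2)}, and let
$N>10M^3B^4T^2e^{3\Lambda}$. In stage $j$, run $\dot\theta=-g_j(\theta)$ until
the integral of $V_j+MB^2T/N$ over the stage equals $2T/N$. Then, for every $j$,
\[
 \norm{\theta_j-\vartheta_j}^2\le\frac{10MB^2T^2e^{3\Lambda}}{N}.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:retrace}. It requires neither convexity
nor identifiability, and the Fisher matrix may be singular everywhere. Many
weight vectors may implement the final policy, and the sequence of checkpoint
policies leads OPD to the one that RL found.

\subsection{The Optimal Rate with Sampled Rollouts}

A small change improves the parameter error from order $N^{-1/2}$ to order
$N^{-1}$. Fix $\epsilon\in(0,1]$. In stage $j$, \emph{anchored OPD} takes
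minibatch steps along $-\Phi_j$, where
\begin{equation}
 \Phi_j(\theta)=g_j(\theta)
 +\frac{V_j(\theta)+\tau}{(1+\epsilon/2)\,T/N}\,(\theta-\theta_{j-1})
 \label{eq:anchored}
\end{equation}
and $\tau>0$ is small. This is OPD with weight decay toward the start of the
stage, at a strength proportional to the current mismatch. After stage $N$, it
takes ordinary OPD steps until the measured mismatch falls below a threshold.
Appendix~\ref{app:anchored} sets the hyperparameters from $M,B,\kappa,T$ and $G$.

\begin{theorem}[Recovery from $N$ checkpoints]
\label{thm:rate}
Let $\theta_\star$ be a self-RL teacher satisfying \textup{(A1)} and
\textup{(A2)}. Put $\bar E=2\Lambda e^{(1+\epsilon)\Lambda}D/N$. Suppose that
$N\ge6\Lambda/\epsilon$ and that the spacing condition
\begin{equation}
 MB\bigl(\bar E+D/\sqrt N\bigr)\le\epsilon/3
 \label{eq:spacing}
\end{equation}
holds. For any $\alpha\in(0,1)$, with probability at least $1-\alpha$, anchored
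OPD returns $\hat\theta$ with
\[
 \norm{\hat\theta-\theta_\star}\le\bar E,
 \qquad
 \cL(\hat\theta)\le288\,\frac{\Lambda^6e^{4(1+\epsilon)\Lambda}}{N^4}\,
 \cL(\theta_0).
\]
The number of rollouts is polynomial in $M,N,1/\alpha$ and in $B,\kappa,T,G$ and
their reciprocals. It has no other dependence on the network.
\end{theorem}

The proof is given in Appendix~\ref{app:anchored}. Every run satisfies the two
conditions on $N$ once $N$ is large enough. Each stage can lose a fraction
$\Lambda/N$ of its own displacement, so the losses total $\Lambda D/N$. Later
training can amplify them by a factor close to $e^\Lambda$. The next section
shows that both effects occur, and that no efficient method avoids them.

\section{Limits of Distillation from Self-RL Teachers}
\label{sec:lower}

\paragraph{Setting.}
An \emph{efficient distiller} is a randomized polynomial-time algorithm. It
receives the network, $\theta_0$, a prompt sampler and the numbers
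$M,B,\kappa,T,G$. It may query the logits of the given checkpoints at any
prefixes, to polynomially many bits. It outputs a polynomial-size sampler
$\hat\pi$ of any architecture, with loss
$\cL(\hat\pi)=\KL(P_{\hat\pi}\Vert P_\star)$. Like OPD, it is given neither the
reward nor the teacher's weights. One-way functions are understood to be secure
against polynomial-size circuits.

\begin{theorem}[Matching lower bound]
\label{thm:lower}
Assume that one-way functions exist. For every $\epsilon\in(0,1]$ there is
$c_\epsilon>0$ with the following property. Fix $\Lambda>0$, $N\ge1$ and any
checkpoint times $0<t_1<\dots<t_N=T=\Lambda$. For all large $m$, there are a
network with one binary output token and rewards $R_k$, $k\in\{0,1\}^m$, with
values $\pm1$, such that:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item The logits and their gradients are computable in time polynomial in $m$.
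The flow in Eq~\eqref{eq:rl} for each $R_k$ satisfies \textup{(A1)} and
\textup{(A2)} with $B=4$ and $\kappa=1$, and has $D=\Theta(1/m)$.
\item For uniformly random $k$, every efficient distiller has, with probability
$1-o(1)$ as $m\to\infty$,
\[
 \cL(\hat\pi)\ge c_\epsilon
 \min\Bigl\{1,\frac{\Lambda^6e^{4(1-\epsilon)\Lambda}}{N^4}\Bigr\}\cL(\theta_0).
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. Between checkpoints, a gate opens
and lets the reward write a secret direction into the weights. The gate is closed
at every checkpoint. RL then amplifies the direction through a logit that reveals
only its length. The direction also serves as the key of a pseudorandom function,
and the teacher is rewarded for computing that function.

For large $m$ these instances satisfy $MBD\le1/50$ and Eq~\eqref{eq:spacing}.
Taking $N=1$ shows that no efficient method improves the loss guarantee of
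Theorem~\ref{thm:final} by more than a constant factor when $\Lambda\le1$. When
$N<6\Lambda/\epsilon$, returning $\theta_0$ leaves the fraction
$1\le(6/\epsilon)^6\Lambda^6/N^4$. Hence, over runs satisfying
Eq~\eqref{eq:spacing}, the best loss fraction that an efficient distiller can
guarantee lies between
\[
 c_\epsilon\min\Bigl\{1,\frac{\Lambda^6e^{4(1-\epsilon)\Lambda}}{N^4}\Bigr\}
 \quad\text{and}\quad
 C_\epsilon\min\Bigl\{1,\frac{\Lambda^6e^{4(1+\epsilon)\Lambda}}{N^4}\Bigr\}.
\]
The logits in Theorem~\ref{thm:lower} are kept small so that the instances meet
the hypotheses of the upper bounds. At constant scale, the same construction
gives a large gap in accuracy.

\begin{corollary}[A skill that needs checkpoints]
\label{cor:skill}
Assume that one-way functions exist. There are an absolute constant $T$,
polynomial-time networks with $M=\kappa=1$ and $B=O(\sqrt m)$, and random rewards
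with the following property. On a set of binary questions of probability $1/4$,
the self-RL teacher has accuracy at least $99\%$. With probability $1-o(1)$, every
efficient distiller given only the final checkpoint has accuracy at most $51\%$
there, whereas anchored OPD with polynomially many checkpoints reaches $98\%$ in
polynomial time.
\end{corollary}

\section{Conclusion}

A self-RL teacher has moved only along directions that were visible in its
behavior at the time. When features drift little and the run is short, these
directions remain visible, and OPD removes all but an $O(\Lambda^6)$ fraction of
its loss. When features drift more, the final model can conceal what it learned,
while its checkpoints still lead OPD to its weights. \citet{zhao2026} suggest
that limited representation change during distillation may cause failures. Our
results give limited change during the \emph{teacher's} training the opposite
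role, since it is what guarantees that the final checkpoint suffices.

The teachers considered here follow idealized gradient flows, and we do not treat
AdamW or top-$K$ losses. The constants are worst-case, we have not estimated
$\Lambda$ for language models, and the hard networks are not transformers. It
remains open whether standard architectures need only polynomially many
checkpoints in $\Lambda$.

\begin{thebibliography}{99}
\small
\bibitem[Abbe and Sandon(2020)]{abbe2020}
E.~Abbe and C.~Sandon. On the universality of deep learning. \emph{NeurIPS}, 2020.

\bibitem[Agarwal et~al.(2024)]{agarwal2024}
R.~Agarwal et al. On-policy distillation of language models: Learning from
self-generated mistakes. \emph{ICLR}, 2024.

\bibitem[arXiv:2612.11322(2026)]{reachable2026}
Not all teachers are reachable: A statistical manifold view of on-policy
distillation. arXiv:2612.11322, 2026.

\bibitem[Boix-Adser\`a and Littwin(2023)]{boix2023}
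E.~Boix-Adser\`a and E.~Littwin. Tight conditions for when the NTK approximation
is valid. \emph{TMLR}, 2023.

\bibitem[Burger and Osher(2004)]{burger2004}
M.~Burger and S.~Osher. Convergence rates of convex variational regularization.
\emph{Inverse Problems}, 20, 2004.

\bibitem[Chizat et~al.(2019)]{chizat2019}
L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in differentiable
programming. \emph{NeurIPS}, 2019.

\bibitem[Cloud et~al.(2025)]{cloud2025}
A.~Cloud et al. Subliminal learning: Language models transmit behavioral traits
via hidden signals in data. arXiv:2507.14805, 2025.

\bibitem[Engl et~al.(1989)]{engl1989}
H.~W. Engl, K.~Kunisch and A.~Neubauer. Convergence rates for Tikhonov
regularisation of non-linear ill-posed problems. \emph{Inverse Problems}, 5, 1989.

\bibitem[Goldreich et~al.(1986)]{ggm1986}
O.~Goldreich, S.~Goldwasser and S.~Micali. How to construct random functions.
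\emph{J. ACM}, 33, 1986.

\bibitem[Gu et~al.(2024)]{gu2024}
Y.~Gu, L.~Dong, F.~Wei and M.~Huang. MiniLLM: Knowledge distillation of large
language models. \emph{ICLR}, 2024.

\bibitem[Gupta and Karmalkar(2025)]{gupta2025}
S.~Gupta and S.~Karmalkar. Efficient knowledge distillation via curriculum
extraction. arXiv:2503.17494, 2025.

\bibitem[Hanke et~al.(1995)]{hanke1995}
M.~Hanke, A.~Neubauer and O.~Scherzer. A convergence analysis of the Landweber
iteration for nonlinear ill-posed problems. \emph{Numer. Math.}, 72, 1995.

\bibitem[Harutyunyan et~al.(2023)]{harutyunyan2023}
H.~Harutyunyan, A.~S. Rawat, A.~K. Menon, S.~Kim and S.~Kumar. Supervision
complexity and its role in knowledge distillation. \emph{ICLR}, 2023.

\bibitem[H{\aa}stad et~al.(1999)]{hill1999}
J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin and M.~Luby. A pseudorandom generator
from any one-way function. \emph{SIAM J. Comput.}, 28, 1999.

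\bibitem[Hein and Hofmann(2009)]{hein2009}
T.~Hein and B.~Hofmann. Approximate source conditions for nonlinear ill-posed
problems: Chances and limitations. \emph{Inverse Problems}, 25, 2009.

\bibitem[Hong et~al.(2026)]{hong2026}
G.~Z. Hong et al. Learning dynamics of on-policy distillation.
arXiv:2611.08016, 2026.

\bibitem[Jin et~al.(2019)]{jin2019}
X.~Jin et al. Knowledge distillation via route constrained optimization.
\emph{ICCV}, 2019.

\bibitem[Li et~al.(2026)]{li2026}
Y.~Li et al. Rethinking on-policy distillation of large language models:
Phenomenology, mechanism, and recipe. arXiv:2604.13016, 2026.

\bibitem[Panigrahi et~al.(2025)]{panigrahi2025}
A.~Panigrahi, B.~Liu, S.~Malladi, A.~Risteski and S.~Goel. Progressive
distillation induces an implicit curriculum. \emph{ICLR}, 2025.

\bibitem[Razin et~al.(2024)]{razin2024}
N.~Razin et al. Vanishing gradients in reinforcement finetuning of language
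models. \emph{ICLR}, 2024.

\bibitem[Ross et~al.(2011)]{ross2011}
S.~Ross, G.~J. Gordon and J.~A. Bagnell. A reduction of imitation learning and
structured prediction to no-regret online learning. \emph{AISTATS}, 2011.

\bibitem[Scherzer(1998)]{scherzer1998}
O.~Scherzer. A modified Landweber iteration for solving parameter estimation
problems. \emph{Appl. Math. Optim.}, 38, 1998.

\bibitem[Spielman(1996)]{spielman1996}
D.~A. Spielman. Linear-time encodable and decodable error-correcting codes.
\emph{IEEE Trans. Inform. Theory}, 42, 1996.

\bibitem[Strauss et~al.(2026)]{strauss2026}
H.~Strauss, L.~Fowl and N.~Razin. Which tokens, in what order, and how fast? A
theoretical analysis of on-policy distillation objectives. arXiv:2611.23397, 2026.

\bibitem[Tautenhahn(1994)]{tautenhahn1994}
U.~Tautenhahn. On the asymptotical regularization of nonlinear ill-posed
problems. \emph{Inverse Problems}, 10, 1994.

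\bibitem[Zhang et~al.(2026)]{zhang2026}
X.~Zhang et al. When students fail to learn from teachers: Learning dynamics of
on-policy distillation. arXiv:2611.27125, 2026.

\bibitem[Zhao et~al.(2026)]{zhao2026}
L.~Zhao, Q.~Zhao, B.~Zuo and Q.~Zhan. Why on-policy distillation sometimes fails:
Vanishing learning signals. arXiv:2610.11247, 2026.
\end{thebibliography}

\appendix

\section{Fisher calculus and RL paths}
\label{app:calculus}

\begin{lemma}
\label{lem:basic}
Let $\theta,\theta',\theta''$ lie in a ball on which \textup{(A1)} and
\textup{(A2)} hold. Then:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item $\norm\xi_\theta^2\le e^{MB\norm{\theta-\theta'}}\norm\xi_{\theta'}^2$ for
every $\xi$.
\item $\norm{f_{\theta'}-f_{\theta''}-A(\theta'-\theta'')}_\theta\le
\frac\kappa2\norm{\theta'-\theta''}^2$ for both $A=A_{\theta'}$ and
$A=A_{\theta''}$.
\item $\norm{A_{\theta'}w}_\theta\le\sqrt MB\norm w$ and
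$\norm{f_{\theta'}-f_{\theta''}}_\theta\le\sqrt MB\norm{\theta'-\theta''}$.
\item $2\KL(P_\theta\Vert P_{\theta'})\le
e^{2B\norm{\theta-\theta'}}\norm{f_\theta-f_{\theta'}}_\theta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_\theta(s)$ be the probability of visiting $s$. Then
\[
 \norm\xi_\theta^2=\min_{c(\cdot)}\sum_{s,a}P_\theta(s)\pi_\theta(a\mid s)
 \bigl(\xi(s,a)-c(s)\bigr)^2 .
\]
The logarithm of each weight is $MB$-Lipschitz by (A1), which gives (a). Part (b)
follows by integrating (A2) along the segment. For (c), $A_{\theta'}w$ differs
from $\psi_{\theta'}^\top w$ by a constant at each prefix, so each of at most $M$
variances is at most $B^2\norm w^2$. Integration gives the second bound.

For (d), fix a prefix and let $\xi=\log(\pi_{\theta'}/\pi_\theta)$ and
$K(t)=\log\E_{\pi_\theta}e^{t\xi}$. Since $K(0)=K(1)=0$, Taylor's formula gives
$\KL(\pi_\theta\Vert\pi_{\theta'})=-K'(0)=\int_0^1(1-t)K''(t)\,dt$. Here $K''(t)$
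is the variance of $\xi$ under a law whose density with respect to $\pi_\theta$ is
at most $e^{2\norm\xi_\infty}$. Thus
$K''(t)\le e^{2B\norm{\theta-\theta'}}\Var_{\pi_\theta}\xi$. Sum over prefixes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geometry}]
Fix $\theta$. To a function $\xi$, associate the random variable
\[
 X_\xi=\sum_{i=1}^{|y|}
 \bigl(\xi(s_i,y_i)-\E_{a\sim\pi_\theta(\cdot\mid s_i)}\xi(s_i,a)\bigr).
\]
Its summands are martingale differences under $P_\theta$, so $\E X_\xi=0$ and
$\E X_\xi X_{\xi'}=\ip{\xi}{\xi'}_\theta$. The likelihood-ratio formula reads
$\ip{\nabla J}{w}=\Cov(R,X_{A_\theta w})$. If $\Var R\le1$, Cauchy--Schwarz gives
Eq~\eqref{eq:path}. Conversely, if Eq~\eqref{eq:path} holds, the Riesz
representation theorem gives $\xi$ with $\norm\xi_\vartheta\le1$ and
$\ip{\dot\vartheta}{w}=\ip{\xi}{A_\vartheta w}_\vartheta$ for all $w$. Then
$\dot\vartheta$ is the policy gradient of the reward $X_\xi$.

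For Eq~\eqref{eq:rl}, $G=\int_0^T\norm{\dot\vartheta}^2dt$, so $D^2=TG$. Pinsker's
inequality gives $G\le\norm{P_\star-P_{\theta_0}}_1\le\sqrt{2\cL(\theta_0)}$.
\end{proof}

\section{Recovery bound for the final checkpoint}
\label{app:final}

\begin{theorem}[Recovery for any teacher near an RL endpoint]
\label{thm:final-full}
Consider an RL path satisfying \textup{(A1)}, \textup{(A2)} and
$0<MBD\le1/50$, with endpoint $\bar\vartheta$. Let $f_\star$ be the logits of any
teacher, put $\delta=\norm{f_{\bar\vartheta}-f_\star}_{\bar\vartheta}$, and let
\[
 v\ge\max\{100\delta,\ \kappa(16\Lambda D)^2\}.
\]
The flow in Eq~\eqref{eq:flow} reaches $V\le v$ by time
$6T/v+2(16\Lambda D/v)^2$. Up to the first such time it stays within distance $D$
of $\bar\vartheta$, and before that time
$\norm g^2\ge\min\{V^3/(8T),\,V^4/(64\Lambda D)^2\}$.
\end{theorem}

\begin{proof}
Write $\ee=\theta-\bar\vartheta$, $E=\norm\ee$, $E_\circ=16\Lambda D$ and
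$r=f_\theta-f_\star$. Let $A=A_{\bar\vartheta}$, $H=H(\bar\vartheta)$ and
$\norm\cdot_*=\norm\cdot_{\bar\vartheta}$. We have $E(0)\le D$. On the ball
$E\le D$, Lemma~\ref{lem:basic}(a) shows that $\norm\cdot_\theta$ and
$\norm\cdot_*$ agree within a factor $\gamma=e^{0.01}$. On that ball,
Lemma~\ref{lem:basic}(b) gives
\begin{equation}
 -E\dot E=\ip g\ee=\ip{r}{A_\theta\ee}_\theta
 \ge V^2-V\bigl(\gamma\delta+\tfrac\kappa2E^2\bigr).
 \label{eq:drift}
\end{equation}

\emph{Step 1: the source inequality.}
By Eq~\eqref{eq:path} and (A2), for every $w$,
\[
 |\ip{\ee(0)}{w}|\le\int_0^T\norm{A_{\vartheta(t)}w}_{\vartheta(t)}\,dt
 \le\gamma T\norm{Aw}_*+\Lambda D\norm w .
\]
We propagate this inequality along the flow. Define the self-adjoint operator $W$
by $\ip{\xi}{\xi'}_\theta=\ip{W\xi}{\xi'}_*$. Its spectrum lies in
$[e^{-MBE},e^{MBE}]$. Put $p=(W-I)r+(r-A\ee)$, and define $q\in\R^d$ by
$\ip qw=\ip{r}{(A_\theta-A)w}_\theta$. Then
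\[
 \ip gw=\ip{H\ee}{w}+\ip{p}{Aw}_*+\ip qw,
\]
and, while $E\le D$,
\begin{equation}
 \norm p_*\le1.1\,MB\,EV+\tfrac\kappa2E^2+\delta,\qquad\norm q\le\kappa EV .
 \label{eq:pq}
\end{equation}
The map $\exp(-tH)$ increases neither $\norm w$ nor
$\norm{Aw}_*=(w^\top Hw)^{1/2}$. Variation of constants therefore gives
\begin{equation}
 |\ip{\ee(t)}{w}|\le S(t)\norm{Aw}_*+Z(t)\norm w,
 \label{eq:source}
\end{equation}
where $S(t)=\gamma T+\int_0^t\norm p_*$ and $Z(t)=\Lambda D+\int_0^t\norm q$.

\emph{Step 2: descent to distance $E_\circ$.}
Assume $V(\theta_0)>v$, since otherwise there is nothing to prove. If
$E(0)\le E_\circ$, go to Step 3. Otherwise $\Lambda<1/16$, and the four strict
inequalities
\[
 V>v,\qquad E>E_\circ,\qquad S<2T,\qquad Z<E/2
\]
hold at time $0$. Let $t_1$ be the first time at which one fails. Before $t_1$,
and while $E\le D$, Eq~\eqref{eq:source} with $w=\ee$ gives
\[
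 E^2\le2T\bigl(\gamma V+\delta+\tfrac\kappa2E^2\bigr)+\tfrac12E^2 .
\]
Since $\delta\le V/100$ and $\Lambda<1/16$, it follows that $E^2\le4.7\,TV$. Then
$\frac\kappa2E^2\le0.15V$, and Eq~\eqref{eq:drift} yields
\begin{equation}
 -E\dot E\ge\tfrac56V^2,\qquad V\ge\frac{E^2}{5T}.
 \label{eq:phase}
\end{equation}
In particular $E$ decreases, so the flow stays in the ball until $t_1$.

Eq~\eqref{eq:phase} implies $EV\le-6T\dot E$ and $E^2\le-30T^2\dot E/E$. It also
implies that $E^2$ decreases at rate at least $\frac53\max\{v,E^2/(5T)\}^2$.
Integrating these three inequalities gives
\begin{gather*}
 \int_0^{t_1}EV\le6TD,\qquad
 \int_0^{t_1}\tfrac\kappa2E^2\le15\Lambda T\log\frac1{16\Lambda}
 \le\frac{15T}{16e}<0.35\,T,\\
 t_1\le\frac35\int_0^\infty\frac{dy}{\max\{v,y/(5T)\}^2}=\frac{6T}{v}.
\end{gather*}
By Eq~\eqref{eq:pq},
\[
 S(t_1)\le(1.011+0.132+0.35+0.06)\,T<2T,\qquad
 Z(t_1)\le7\Lambda D<E(t_1)/2 .
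\]
Hence $V=v$ or $E=E_\circ$ at time $t_1$. Before $t_1$, Eq~\eqref{eq:phase} gives
$\norm g^2\ge\frac{25}{36}V^4/E^2\ge V^3/(8T)$.

\emph{Step 3: descent to level $v$.}
While $E\le\min\{D,E_\circ\}$ and $V>v$, we have
$\gamma\delta+\frac\kappa2E^2\le\frac34V$, so Eq~\eqref{eq:drift} gives
$\ip g\ee\ge V^2/4$. Thus $E^2$ decreases at rate at least $v^2/2$, and this phase
lasts at most $2E_\circ^2/v^2$. Throughout it, $\norm g\ge V^2/(4E_\circ)$.
\end{proof}

\paragraph{Abridged form.}
For a self-RL teacher, $\delta=0$. Take
$v=\kappa(16\Lambda D)^2=256\Lambda^3G$. When $V\le v$ is first reached,
Lemma~\ref{lem:basic}(d) gives
$\sqrt{2\cL}\le e^{0.02}v\le(7\Lambda)^3G$. The loss bound in
Theorem~\ref{thm:final} follows from Eq~\eqref{eq:gain}, and the reward bound from
Pinsker's inequality.

\section{Recovery bounds from checkpoints}

Throughout this section, $\ell=T/N$.

\subsection{Proof of Theorem~\ref{thm:retrace}}
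\label{app:retrace}

Put $\tau=MB^2\ell$. Reparametrize the student's trajectory so that
$\dot\theta=-2g_j/(V_j+\tau)$. By the switching rule, stage $j$ then occupies the
time interval $[(j-1)\ell,j\ell]$. Compare the student with the RL path at the
same time, setting $\ee=\theta(t)-\vartheta(t)$, $E=\norm\ee$ and $V=V_j$.

By Eq~\eqref{eq:path} and Lemma~\ref{lem:basic}(c),
$\norm{\dot\vartheta}\le\sqrt MB$. During stage $j$ we therefore have
$\norm{\vartheta_j-\vartheta(t)}\le\sqrt MB\ell<1/(MB)$, by the hypothesis on $N$.
Suppose $E\le1/(MB)$. By Lemma~\ref{lem:basic}(c),
$f_{\vartheta_j}-f_{\vartheta(t)}$ has norm at most $\tau$ at both $\theta(t)$ and
$\vartheta(t)$. Parts (a) and (b) then give
\[
 \ip{g_j}{\ee}\ge V^2-V\bigl(\tau+\tfrac\kappa2E^2\bigr),
 \qquad
 |\ip{\dot\vartheta}{\ee}|\le\norm{A_\vartheta\ee}_\vartheta
 \le2V+\tau+\tfrac\kappa2E^2 .
\]
Consequently
\[
 \frac12\frac{d}{dt}E^2
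 \le2V-\frac{2(V^2-V\tau)}{V+\tau}+\tau+\frac32\kappa E^2
 =\frac{4V\tau}{V+\tau}+\tau+\frac32\kappa E^2
 \le5\tau+\frac32\kappa E^2 .
\]
Since $E(0)=0$, Gr\"onwall's inequality gives $E^2\le10\tau Te^{3\Lambda}$. This
is strictly below $1/(MB)^2$, so the estimate holds on all of $[0,T]$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}
\label{app:anchored}

Let $h_j$ be the length of the RL path between $\vartheta_{j-1}$ and
$\vartheta_j$. By Cauchy--Schwarz, $h_j\le D/\sqrt N$ and $\sum_jh_j\le D$. Set
\[
 \gamma=1+\frac\epsilon2,\quad\lambda=\frac\Lambda N,\quad
 \Gamma=\frac1{1-\gamma\lambda},\quad
 \varrho=\frac{\lambda D}{2N},\quad\tau=\frac{\varrho^2}{4\gamma\ell},\quad
 E_j=\norm{\theta_j-\vartheta_j}.
\]
Since $\gamma\lambda\le\epsilon/4$, we have $\Gamma\le2$ and
$\Gamma^N\le\exp\bigl(\gamma\Lambda/(1-\gamma\lambda)\bigr)
\le e^{(1+\epsilon)\Lambda}$.

\begin{lemma}[Anchored drift]
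\label{lem:anchor}
Let $\ee=\theta-\vartheta_j$, $E=\norm\ee$ and
$U_j=\Gamma(E_{j-1}+\lambda h_j)$. If
$U_j+\varrho\le E\le\bar E+D/\sqrt N$, then $\ip{\Phi_j(\theta)}{\ee}\ge\tau^2$.
\end{lemma}

\begin{proof}
Write $V=V_j$ and $\omega=(V+\tau)/(\gamma\ell)$. For $t\in[(j-1)\ell,j\ell]$,
Eq~\eqref{eq:spacing} gives $MB\norm{\theta-\vartheta(t)}\le2\epsilon/3$. Hence
$\norm\cdot_{\vartheta(t)}\le e^{\epsilon/3}\norm\cdot_\theta
\le\gamma\norm\cdot_\theta$. By Eq~\eqref{eq:path}, (A2) and
Lemma~\ref{lem:basic}(b),
\[
 |\ip{\vartheta_j-\vartheta_{j-1}}{\ee}|
 \le\ell\bigl(\gamma V+\tfrac\kappa2E^2+\kappa h_jE\bigr).
\]
We also have $\ip{g_j}{\ee}\ge V^2-\frac\kappa2VE^2$ and
\[
 \theta-\theta_{j-1}=\ee+(\vartheta_j-\vartheta_{j-1})
 -(\theta_{j-1}-\vartheta_{j-1}).
\]
Substitution into Eq~\eqref{eq:anchored} gives
\[
 \ip{\Phi_j}{\ee}\ge(V^2-\gamma\ell\omega V)-\tfrac\kappa2VE^2
 +\omega\bigl[(1-\tfrac\lambda2)E^2-(E_{j-1}+\lambda h_j)E\bigr].
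\]
The first term equals $-\tau V$. This cancellation is the reason for the choice of
$\omega$. Using $V\le\gamma\ell\omega$, we obtain
\[
 \ip{\Phi_j}{\ee}\ge\omega\bigl[\Gamma^{-1}E(E-U_j)-\gamma\ell\tau\bigr]
 \ge\frac{\tau}{\gamma\ell}\Bigl(\frac{\varrho^2}2-\frac{\varrho^2}4\Bigr)
 =\tau^2 .\qedhere
\]
\end{proof}

\paragraph{The sampled algorithm.}
Let $r_0=1/(MB)$ and $\xi=\log(\pi_\theta/\pi_{\vartheta_j})$. At each step, draw
a fresh minibatch of student rollouts. Let $\hat g$ and $\hat V^2$ be the averages
of $\sum_i\E_{\pi_\theta(\cdot\mid s_i)}[\xi\psi_\theta]$ and
$\sum_i\Var_{\pi_\theta(\cdot\mid s_i)}\xi$. They are unbiased for $g_j$ and
$V_j^2$. Within distance $r_0$ of $\vartheta_j$ we have $|\xi|\le1/M$, so the two
per-rollout statistics are bounded by $B$ and $1$. Let $\hat\Phi$ be
Eq~\eqref{eq:anchored} with these estimates, and set
\[
 K=B+\frac{2r_0(1+\tau)}{\ell},\qquad
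 c_1=\min\Bigl\{\tau^2,\frac{\kappa^2\bar E^4}2\Bigr\},\qquad
 \eta=\min\Bigl\{\frac{c_1}{2K^2},\frac\varrho K\Bigr\}.
\]
Each stage takes $n_0=\lceil2r_0^2/(\eta c_1)\rceil$ steps
$\theta\leftarrow\theta-\eta\hat\Phi$. The last phase uses teacher $\vartheta_N$
and $\hat\Phi=\hat g$. It returns the current point as soon as
$\hat V\le2\kappa\bar E^2$, or after $n_0$ steps.

Call a step \emph{accurate} if $\hat\Phi$ is within $c_1/(2r_0)$ of its population
value and $|\hat V-V_j|\le\kappa\bar E^2$. Suppose that the iterate and the anchor
are within $r_0$ of $\vartheta_j$. Then $\norm{\hat\Phi}\le K$. With $n_1$
rollouts, $\hat g$ and $\hat V^2$ have mean squared errors at most $B^2/n_1$ and
$1/n_1$, and $|\hat V-V_j|\le|\hat V^2-V_j^2|^{1/2}$. By Chebyshev's inequality, a
batch size polynomial in the quantities listed in the theorem makes the step
accurate with conditional probability at least $1-\alpha/((N+1)(n_0+1))$. We show
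next that accurate steps keep the iterates in the required balls. By a union
bound, we may therefore assume that all steps are accurate.

If the population field has inner product at least $c_1$ with $\ee$, an accurate
step changes $E^2$ by at most
\begin{equation}
 -2\eta\ip{\hat\Phi}{\ee}+\eta^2K^2\le-\eta c_1/2 .
 \label{eq:step}
\end{equation}
In any case, a step has length at most $\varrho$.

\paragraph{The $N$ stages.}
We prove by induction that
\begin{equation}
 E_j\le\Gamma^j\Bigl(\lambda\sum_{i\le j}h_i+2j\varrho\Bigr)\le\bar E .
 \label{eq:induction}
\end{equation}
The second inequality follows from $\Gamma^N\le e^{(1+\epsilon)\Lambda}$, and
$E_0=0$. Assume Eq~\eqref{eq:induction} for $j-1$. Then $U_j+2\varrho$ is at most
the middle expression for $j$, and stage $j$ starts at distance at most
$\bar E+D/\sqrt N<r_0$ from $\vartheta_j$. Whenever $E\ge U_j+\varrho$,
Lemma~\ref{lem:anchor} and Eq~\eqref{eq:step} reduce $E^2$ by at least
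$\eta c_1/2$. Otherwise the next iterate has $E\le U_j+2\varrho$. So the iterates
stay within $\bar E+D/\sqrt N$ of $\vartheta_j$, enter the ball of radius
$U_j+2\varrho$ within $n_0$ steps, and never leave it. This proves
Eq~\eqref{eq:induction}.

\paragraph{The last phase.}
This phase starts with $E\le\bar E$. If the stopping test fails, then
$V\ge\kappa\bar E^2$, and
$\ip g\ee\ge V^2-\frac\kappa2VE^2\ge V^2/2\ge c_1$. By Eq~\eqref{eq:step}, $E$
decreases and the test succeeds within $n_0$ steps. At that point $E\le\bar E$ and
\[
 V\le3\kappa\bar E^2=12\Lambda^3e^{2(1+\epsilon)\Lambda}G/N^2 .
\]
Since $e^{2B\bar E}\le e^{2/3}<2$, Lemma~\ref{lem:basic}(d) gives $\cL\le V^2$.
Eq~\eqref{eq:gain} completes the proof. \qed

\section{Lower bound for efficient distillers}
\label{app:lower}

We use two published results.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item If one-way functions exist, there are polynomial-time functions
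$\prf_k:\{0,1\}^m\to\{\pm1\}$, $k\in\{0,1\}^m$, such that no polynomial-size
oracle circuit distinguishes $\prf_k$, for uniform $k$, from a uniformly random
function with non-negligible advantage \citep{ggm1986,hill1999}.
\item There are a rational constant $\beta\in(0,1/4)$ and codes
$C:\{0,1\}^m\to\{\pm1\}^n$, with $n=\Theta(m)$, that can be encoded and decoded
from $2\beta n$ errors in polynomial time \citep{spielman1996}.
\end{itemize}
Write $c_k=C(k)/\sqrt n$, a unit vector.

\subsection{The network and the reward}

Set
\[
 p=\frac\epsilon4,\qquad T_0=\min\{\Lambda,1\},\qquad
 \nu=\frac{2N}{(1-2p)T_0},\qquad c_0=\frac{\beta^2}{10}.
\]
Divide $[0,T_0]$ into $2N$ equal cells, numbered $0,\ldots,2N-1$. Let $I$ be the
set of cells with no checkpoint time in their interior, so that $|I|\ge N$. For
$u\in\R$ and $z\in\R^n$, define
\begin{gather*}
 b(u)=\sum_{j\in I}\bigl[\tfrac1{16}-(u-j-\tfrac12)^2\bigr]_+^2,\qquad
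 \varphi(z)=\frac{z}{\sqrt{1+\norm z^2}},\\
 \Psi_k(z)=\bigl[\ip{c_k}{z}-(1-\beta)\norm z\bigr]_+^2 .
\end{gather*}
The gate $b$ is supported on the intervals $[j+\frac14,j+\frac34]$, $j\in I$.
There are three types of prompt, each uniform within its type.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cllll}
\hline
Type & Prompt $x$ & Probability & $F_x(u,z)$ & Correct token\\
\hline
1 & a single prompt & $1-2p$ & $\nu u+\frac12\norm z^2$ & $+1$\\
2 & $i\in\{1,\ldots,n\}$ & $p$ & $\sqrt n\,b(u)\,\varphi_i(z)$ & $C(k)_i$\\
3 & $x\in\{0,1\}^m$ & $p$ & $\frac1{10}\sum_{k'}\Psi_{k'}(z)\,\prf_{k'}(x)$
  & $\prf_k(x)$\\
\hline
\end{tabular}
\end{center}
The parameter is $\theta=\sigma(u,z)$ with scale $\sigma=1/n$, and $\theta_0=0$.
The logit of token $a\in\{\pm1\}$ is $a\sigma^2F_x(u,z)$. The reward $R_k$ is $+1$
for the correct token and $-1$ otherwise. Only the reward depends on $k$.

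\paragraph{Efficient evaluation.}
If $\Psi_k(z)>0$, then $\norm{z/\norm z-c_k}^2<2\beta$. Each coordinate with
$z_iC(k)_i\le0$ contributes at least $1/n$ to this squared distance, so the signs
of $z$ decode to $k$. The open convex cones $\{\Psi_k>0\}$ are therefore disjoint,
and one call to the decoder evaluates the sum in type 3 and its gradient.

\paragraph{Condition (A2).}
Rescaling by $\sigma$ leaves second derivatives unchanged, and the variance of the
token is at most one. It suffices to show, for each type, that the map from $(u,z)$
to $F_\cdot(u,z)$ has a $1$-Lipschitz derivative in the root-mean-square norm over
prompts of that type. This is immediate for type 1.

For type 2, that norm is the Euclidean norm of $b(u)\varphi(z)$. We have
$|b|\le1/256$, $|b'|\le1/16$ and $|b''|\le1/2$ almost everywhere. Also
$\norm\varphi\le1$, and the first and second derivatives of $\varphi$ have operator
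norms at most $1$ and $6$. The Lipschitz constant is thus at most
$1/2+2/16+6/256<1$.

For type 3, write $\Psi_k=\chi^2$ on its cone. There $\norm{\nabla\chi}\le2$,
$\norm{\nabla^2\chi}\le1/\norm z$ and $0<\chi\le\beta\norm z$, so
$\norm{\nabla^2\Psi_k}\le8+2\beta\le10$. The gradient of $\Psi_k$ is continuous and
vanishes off the cone. Since the cones are disjoint, $\nabla F_x$ is
$1$-Lipschitz.

\paragraph{Condition (A1).}
The score has norm at most $2\sigma\norm{\nabla F_x}$. When $\norm\theta\le1$,
the quantity $\sigma\norm{\nabla F_x}$ is at most $\sigma\nu+1$, $\sigma\sqrt n$
and $1$ for the three types. So $B=4$ is valid on the unit ball for large $n$. The
RL path will have norm $O(\sigma)$, so this ball contains every point within $1/4$
of it.

\subsection{The RL run}

We have $J=\E_x[a_k(x)\tanh(\sigma^2F_x)]$, where $a_k(x)$ is the correct token.
Eq~\eqref{eq:rl} becomes
\[
 (\dot u,\dot z)=\E_x\bigl[a_k(x)\sech^2(\sigma^2F_x)\nabla F_x\bigr].
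\]
Suppose $z=\zeta c_k$ with $\zeta\ge0$, and put
$\phi(\zeta)=\zeta/\sqrt{1+\zeta^2}$. Then $a_k(x)F_x$ is constant within each
type, with values
\begin{equation}
 F^{(1)}=\nu u+\tfrac12\zeta^2,\qquad F^{(2)}=b(u)\phi(\zeta),\qquad
 F^{(3)}=c_0\zeta^2 .
 \label{eq:margins}
\end{equation}
The averages of $a_k(x)\nabla F_x$ within the three types are
$(\nu,\zeta c_k)$, $(b'\phi,\,b\phi'c_k)$ and $(0,2c_0\zeta c_k)$. By uniqueness,
the run has $z(t)=\zeta(t)c_k$ with $\zeta\ge0$, where
\begin{equation}
 \dot u=w_1\nu+w_2b'(u)\phi(\zeta),\qquad
 \dot\zeta=(w_1+2c_0w_3)\zeta+w_2b(u)\phi'(\zeta).
 \label{eq:planar}
\end{equation}
Here $w_i$ is the probability of type $i$ times $\sech^2(\sigma^2F^{(i)})$. This
planar system does not depend on $k$, and it depends on $n$ only through $\sigma$.

\begin{lemma}
\label{lem:run}
For $\sigma$ small enough in terms of $\epsilon,\Lambda,N$, the gate vanishes at
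every checkpoint and at all times in $[T_0,\Lambda]$. Moreover
$D=\Theta(\sigma)$, and
\[
 \zeta_\star:=\zeta(\Lambda)\ge\frac{pT_0}{16000}\,e^{(1-3p)(\Lambda-T_0)} .
\]
\end{lemma}

\begin{proof}
Eq~\eqref{eq:planar} gives $|\dot u|\le\nu+1$ and $\dot\zeta\le\zeta+1/256$. So
the quantities in Eq~\eqref{eq:margins} are bounded on $[0,\Lambda]$ independently
of $\sigma$. Also $\zeta\le1/100$, and hence $\phi'(\zeta)\ge0.99$, on $[0,T_0]$.
As $\sigma\to0$, the $\sech^2$ factors tend to one uniformly. Since
$|w_2b'\phi|\le1/64$, for small $\sigma$ we have
\[
 w_1\ge1-3p,\qquad w_2\ge0.9p,\qquad|\dot u-2N/T_0|\le1/16 .
\]
The speed of $(u,z)$ is therefore bounded above and below independently of
$\sigma$, which gives $D=\Theta(\sigma)$.

On $[0,T_0]$, the clock $u$ is within $1/16$ of $\bar u=2Nt/T_0$. At a checkpoint
in this interval, $\bar u$ lies in no interval $(j,j+1)$ with $j\in I$, so
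$b(u)=0$. For $t\ge T_0$ we have $u\ge2N-1/16$, and again $b(u)=0$.

If $|\bar u-j-\frac12|\le1/16$ for some $j\in I$, then
$b(u)\ge(3/64)^2>1/500$. Such times have total measure at least $T_0/16$. Hence
$\zeta(T_0)\ge\frac p2\cdot\frac1{500}\cdot\frac{T_0}{16}$. Afterwards,
$\dot\zeta\ge(1-3p)\zeta$.
\end{proof}

This completes the proof of part (i) of Theorem~\ref{thm:lower}.

\subsection{What a distiller can learn}

For a policy $\hat\pi$, let
$\operatorname{corr}(\hat\pi)=\E[a\,\prf_k(x)]$, where $x$ is a uniform prompt of
type 3 and $a\sim\hat\pi(\cdot\mid x)$.

\begin{lemma}
\label{lem:corr}
Suppose that the gate vanishes at every given checkpoint, and let
$\eta\ge1/\operatorname{poly}(m)$. Every efficient distiller has
$\operatorname{corr}(\hat\pi)\le\eta$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
By Eq~\eqref{eq:margins}, a checkpoint's logits on type 1 do not depend on $k$.
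Its logits on type 2 vanish. Its logits on type 3 are $a\,\prf_k(x)$ times a number
that does not depend on $k$. The distiller's inputs, including $G$, do not depend
on $k$ either. A circuit with these numbers hard-wired to the required precision
can thus simulate the distiller using an oracle $\mathcal O$ in place of $\prf_k$.

After the simulation, let the circuit draw $\lceil m/\eta^2\rceil$ fresh prompts
of type 3 and sample a token $a$ from $\hat\pi$ for each. It accepts if the average
of $a\,\mathcal O(x)$ exceeds $\eta/2$. Suppose $\mathcal O$ is a random function.
With probability $1-o(1)$ the fresh prompts are distinct and unqueried, so the
summands are independent uniform signs. The circuit then accepts with probability
$o(1)$, by Hoeffding's inequality. By pseudorandomness, the same holds for
$\mathcal O=\prf_k$. In that case, if $\operatorname{corr}(\hat\pi)>\eta$, the
circuit accepts with probability $1-o(1)$, again by Hoeffding's inequality. The
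claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
On each prompt of type 3, the teacher has
$\E[a\,\prf_k(x)]=\mu_\star:=\tanh(\sigma^2c_0\zeta_\star^2)$. For large $m$,
$\mu_\star\ge\sigma^2c_0\zeta_\star^2/2=\Omega(m^{-2})$. Apply
Lemma~\ref{lem:corr} with $\eta=\mu_\star/2$. By Pinsker's and Jensen's
inequalities, with probability $1-o(1)$,
\[
 \cL(\hat\pi)\ge\frac p2\bigl(\mu_\star-\operatorname{corr}(\hat\pi)\bigr)^2
 \ge\frac{pc_0^2}{32}\,\sigma^4\zeta_\star^4 .
\]
The initial student is uniform, and $0\le u(\Lambda)\le2\nu\Lambda$. Evaluating
$F_x$ at the teacher,
\[
 \cL(\theta_0)=\E_x\log\cosh(\sigma^2F_x)
 \le\tfrac12\sigma^4\bigl(2\nu^2\Lambda+\zeta_\star^2\bigr)^2 .
\]
We have $\nu\le4N/T_0$. With $c,c'>0$ depending only on $\epsilon$,
Lemma~\ref{lem:run} gives
\[
 \frac{\cL(\hat\pi)}{\cL(\theta_0)}
 \ge c\min\Bigl\{1,\frac{\zeta_\star^4}{\nu^4\Lambda^2}\Bigr\}
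 \ge c'\min\Bigl\{1,\frac{T_0^8\,e^{(4-3\epsilon)\Lambda}}{\Lambda^2N^4}\Bigr\}.
\]
If $\Lambda\le1$, then $T_0^8/\Lambda^2=\Lambda^6$. If $\Lambda>1$, then $T_0=1$
and $e^{\epsilon\Lambda}\ge(\epsilon\Lambda)^8/8!$. Both cases give the stated
bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:skill}]
Use the network built for $\epsilon=\Lambda=N=1$, so that $p=1/4$. Fix $\sigma$ to
be an absolute constant small enough for Lemma~\ref{lem:run}, and continue the RL
run past time $1$. The clock keeps increasing, so the gate stays closed. Since
$\zeta(1)>0$ and
\[
 \dot\zeta\ge2pc_0\,\zeta\sech^2(\sigma^2c_0\zeta^2),
\]
we have $\zeta(t)\to\infty$. Eq~\eqref{eq:planar} now does not depend on $m$. So
there is an absolute constant $T\ge1$ with
$\tanh(\sigma^2c_0\zeta(T)^2)\ge0.98$, which means accuracy at least $99\%$ on
type 3. Lemma~\ref{lem:corr} with $\eta=0.02$ gives the bound of $51\%$.

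Condition (A2) still holds with $\kappa=1$, and (A1) holds with $B=O(\sqrt m)$
within distance $1$ of the path. The quantities $T$, $G$ and $\cL(\theta_0)$ are
constants. Theorem~\ref{thm:rate} with $N=m$ and $\alpha=1/m$ therefore applies
for large $m$ and gives loss $O(m^{-4})$ in polynomial time. By Pinsker's
inequality, the accuracy on type 3 is then at least $98\%$.
\end{proof}

\end{document}
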